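# Augmented Resolution Needs Exponentially Many Steps on Random Formulae of Constant Density

Claude

*Autonomous unpublished manuscript*

## Abstract

The satisfiability engine ZAP reasons with augmented clauses, each of which stands for all images of one clause under a permutation group. Its inference rule has polynomial refutations of pigeonhole, parity and clique coloring problems. We ask whether well-chosen groups can also help on a problem generated at random. Groups are certainly available, since a sparse random formula can be written as $O(\log n)$ augmented clauses. We show that they can improve at most the constant in the exponent. For fixed $k\ge3$ and $\Delta>0$, with high probability every augmented resolution refutation of a random $k$-CNF formula with $n$ variables and $\lceil\Delta n\rceil$ clauses has $2^{\Omega(n)}$ lines, whichever groups are used to package its clauses. The same bound holds for resolution with the local symmetry rule (SRC-II). The main ingredient is a rigidity theorem for expanding configurations of variables in a random formula.

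## 1. Introduction

Dixon, Ginsberg, Luks and Parkes (2004), in a paper we will call ZAP2, proposed attaching a permutation group to every clause of a resolution proof. The proposal was implemented by Dixon, Ginsberg, Hofer, Luks and Parkes (2005). The following table shows what is known about proof length, with P for polynomial and E for exponential.

| | pigeonhole | parity | clique coloring | random $k$-CNF |
|---|---|---|---|---|
| **resolution** | E | E | E | E |
| **local symmetry** | P | P | P | ? |
| **augmented resolution** | P | P | P | ? |

The rows are as follows:

1. **Resolution** is the usual Boolean system. The four bounds are due to Haken (1985), Urquhart (1987), Pudlák (1997), and Chvátal and Szemerédi (1988).

2. **Local symmetry** allows a derived clause to be renamed whenever the renaming takes the axioms used in its derivation to axioms (Krishnamurthy, 1985; Urquhart, 1999; Arai & Urquhart, 2000). The parity entry, for equations of bounded width, is due to Schweitzer and Seebach (2021). The other two upper bounds need only global symmetry.

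3. **Augmented resolution** is the system of ZAP2, where the three upper bounds are proved.

Our goal is to replace both question marks with an E, for every fixed $k\ge3$ and every constant clause density.

ZAP2 uses random 3-SAT as its example of a problem without group structure. But any family of $k$-clauses on disjoint variables is a single augmented clause, and a sparse formula is a union of very few such families. A random formula is also locally a tree, and one tree can occur in it in exponentially many ways. A single line of a proof may therefore stand for exponentially many ground clauses, so the resolution bound does not transfer. Indeed, if the random clauses are replaced by parity constraints on the same variables, ZAP2 shows that any resulting contradiction has a polynomial refutation.

Some comments on earlier work:

- Exponential lower bounds for local symmetry are known for specially constructed formulae (Arai & Urquhart, 2000). Szeider (2005) shows how to modify any formula so that resolution lower bounds survive even a homomorphism rule, and Gaevoy (2026) uses padding to separate rules with symmetries of different sizes. These methods change the formula to destroy its useful symmetries. We know of no earlier superpolynomial bound for unmodified random formulae in either of the last two rows.

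- Our outline is the familiar one of Beame and Pitassi (1996) and Ben-Sasson and Wigderson (2001): find a line of intermediate complexity, and eliminate all such lines with a small partial assignment. The new work lies in eliminating all instances of a line at once.

- Strong forms of asymmetry are known for random graphs (O'Donnell, Wright, Wu, & Zhou, 2014; Linial & Mosheiff, 2015). They concern maps that preserve all or most edges. The maps arising here need not preserve a single clause. They only keep certain nearby variables near one another.

Section 2 defines the proof systems, and Section 3 gives the properties of random formulae that we need. Section 4 shows that all instances of a line must nearly agree deep inside their derivations. Section 5 introduces a complexity measure, Section 6 proves the lower bound, and Section 7 concludes. Most proofs are in the appendix.

## 2. Proofs with Permutations

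A clause is a set of literals. We write $W_n$ for the group of permutations of the $2n$ literals that commute with negation, and $l^\omega$ for the image of $l$ under $\omega$. The product $f\omega$ acts with $f$ first.

**Definition 2.1 (ZAP2)** *An* augmented clause *is a pair $(c,G)$ with $c$ a clause and $G\le W_n$. Its* instances *are the clauses $c^g$ for $g\in G$. It is a* resolvent *of $(c_1,G_1)$ and $(c_2,G_2)$ if $c$ is the ordinary resolvent of $c_1$ and $c_2$, and there are subgroups $H_i\le G_i$ such that, for $i=1,2$, every $g\in G$ agrees with some element of $H_i$ on $\{l^h\mid l\in c_i,\ h\in H_i\}$.*

An *augmented resolution refutation* of $F$ is a sequence of augmented clauses, the last having $c$ empty. Each line is one of the following:

1. an augmented clause all of whose instances are clauses of $F$;
2. a change of base $(c^g,G)$ of an earlier line $(c,G)$, with $g\in G$;
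3. a resolvent of two earlier lines.

The prover thus chooses the groups on the axioms, and has plenty to choose from:

**Proposition 2.2** *A $k$-CNF formula in which each variable occurs at most $t$ times is the set of instances of at most $kt$ augmented clauses.*

**Proof.** Color the clauses greedily with $kt$ colors so that clauses sharing a variable get different colors. A color class of size $q$ is one orbit of a copy of $S_k\wr S_q$ in $W_n$. □

For the random formulae considered here, $t=O(\log n)$ with high probability.

In resolution with *local symmetry*, or SRC-II, each line $c$ has a support $\mathtt{supp}(c)\subseteq F$. An axiom is its own support, and a resolvent has the union of the supports of its premises. If $f\in W_n$ and $\mathtt{supp}(c)^f\subseteq F$, we may infer $c^f$, with support $\mathtt{supp}(c)^f$.

We handle both systems by dropping the requirement that the permutations form a group.

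**Definition 2.3** *A* scheme *is a pair $(c,\Omega)$ with $c$ a clause and $\emptyset\ne\Omega\subseteq W_n$. It is an* axiom *if $c^\omega\in F$ for every $\omega\in\Omega$. It* follows from *$(c_1,\Omega_1)$ and $(c_2,\Omega_2)$ if there are $f_1,f_2\in W_n$, a literal $x$ and maps $\theta_i:\Omega\to\Omega_i$ such that*

1. *$c_1^{f_1}\subseteq c\cup\{x\}$ and $c_2^{f_2}\subseteq c\cup\{\neg x\}$, and*
2. *$\theta_i(\omega)$ agrees with $f_i\omega$ on every literal of $c_i$, for all $\omega\in\Omega$ and $i=1,2$.*

*A* scheme refutation *is a sequence of schemes, the last having $c$ empty, each of which is an axiom or follows from earlier ones.*

We count only lines, and make no charge for describing $\Omega$ or for checking a step.

**Proposition 2.4** *A refutation in augmented resolution or in SRC-II gives a scheme refutation with the same number of lines.*

## 3. Some Properties of Random Formulae

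Fix $k\ge3$ and $\Delta>0$; all constants may depend on them. From now on, $F$ consists of $m=\lceil\Delta n\rceil$ independent uniformly random clauses, each on $k$ distinct variables. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. W.h.p. the clauses are distinct, and we assume this.

**Definition 3.1** *The* incidence graph *joins each clause of $F$ to its variables. The length of a path in it is half its number of edges, and $d$ is the resulting distance. Literals are located at their variables. We write $B_r(A)$ for the set of variables within distance $r$ of $A$. A variable $x$ is* $r$-acyclic *if the vertices within distance $2r$ of $x$ induce a tree.*

If $x$ is $r$-acyclic, a non-backtracking walk that stays within distance $r$ of $x$ is the unique shortest path between its ends.

The following facts are standard. The last two are sparsity conditions of the kind used by Chvátal and Szemerédi (1988).

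**Proposition 3.2** *For every $r$ and all $\epsilon,\zeta>0$, there are positive constants $\eta=\eta(r,\epsilon)$, $b=b(r,\epsilon)$ and $\delta=\delta(\zeta)$ such that w.h.p.:*

1. *$|B_r(A)|\le\epsilon n$ whenever $|A|\le\eta n$.*
2. *All but $\epsilon n$ variables $x$ have $|B_r(x)|\le b$.*
3. *All but $\epsilon n$ variables are $r$-acyclic, and $\sum_x|B_r(x)|\le n\log n$.*
4. *Every subgraph of the incidence graph with $v\le\delta n$ vertices has at most $(1+\zeta)v$ edges.*

*There is also a constant $\gamma>0$ such that w.h.p.:*

5. *Every set $E$ of clauses involving $v\le3\gamma n$ variables has $v\ge(k-1.1)|E|$.*

We keep this $\gamma$ throughout. The next result says that an expanding configuration of nearby variables cannot be moved far without being pulled apart.

**Proposition 3.3** *Fix positive integers $r,b_1,b_2,\ldots$ and reals $h,\alpha>0$. There is an $R$ such that the following holds w.h.p. Let $\Gamma$ be any graph whose vertices are variables, and $\omega$ any permutation of the variables, such that:*

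1. *every vertex $a$ is $R$-acyclic and has $|B_j(a)|\le b_j$ for $1\le j\le R$;*
2. *every nonempty set $Q$ of at most $\alpha n$ vertices has more than $h|Q|$ neighbors outside $Q$;*
3. *$d(a,a')\le r$ and $d(a^\omega,a'^\omega)\le r$ for every edge $aa'$.*

*Then $d(a,a^\omega)\le R$ for every vertex $a$.*

## 4. What the Instances Have in Common

### 4.1 An Example

Suppose that we have derived the ground clause $l_1\vee\cdots\vee l_w$. Suppose also that for each $i$, the formula contains

$$\neg l_i\vee a_i\vee b_i\qquad\text{and}\qquad\neg l_i\vee a_i'\vee b_i'$$

with all the named variables distinct. Each such pair is one augmented clause. In $w$ steps we obtain the line

$$\Big(\bigvee_i(a_i\vee b_i),\ \big\langle (a_i\,a_i')(b_i\,b_i'):1\le i\le w\big\rangle\Big)\tag{1}$$

This line has $2^w$ instances, and no literal belongs to all of them. Nevertheless, if any one instance is false, unit propagation makes every $l_i$ false. We will show that every line of intermediate complexity has many hidden literals of this kind.

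### 4.2 Tracks

To find them, we follow a literal through all instances simultaneously.

**Definition 4.1** *Fix a scheme $(c,\Omega)$. A* track *is a function $u$ from $\Omega$ to the literals, with $\neg u$ defined pointwise. The* ports *are the tracks $\hat l:\omega\mapsto l^\omega$ for $l\in c$. A* track clause *is a set $e$ of $k$ tracks whose set of values $e(\omega)$ is a clause of $F$ for every $\omega\in\Omega$. If $\neg u$ and $u'$ are distinct members of $e$, then $e$ gives a* step *from $u$ to $u'$.*

A sequence of steps, evaluated at any $\omega$, is a non-backtracking walk in the incidence graph. Each step leaves its clause by a new variable, and consecutive clauses differ because they contain opposite literals.

**Definition 4.2** *A* $(D,H)$-tree *is a rooted tree of height at most $H$, labeled by tracks, such that:*

1. *each internal node $\nu$ has a track clause $e_\nu$ giving steps from $\nu$ to its children, which have distinct labels;*
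2. *every node at a level less than $D$ has $k-1$ children;*
3. *every leaf is a port.*

The root of a deep tree of this kind is almost always the same literal in all instances:

**Proposition 4.3** *For every $\epsilon>0$ there is a $D\ge1$ such that, for each fixed $H$, the following holds w.h.p. For every scheme $(c,\Omega)$ and every $\omega\in\Omega$, at most $\epsilon n$ variables underlie a literal $u(\omega)$ for which $u$ is a nonconstant track at the root of a $(D,H)$-tree.*

It is important that $D$ does not depend on $H$. Finally, we name the hidden literals.

**Definition 4.4** *Ports are* $j$-implied *for every $j\ge0$. A track $u$ is also $(j+1)$-implied if some track clause consists of $\neg u$ and $k-1$ tracks that are $j$-implied. A literal $z$ belongs to $\mathtt{forced}_j(c,\Omega)$ if, for every $\omega\in\Omega$, some $j$-implied track $u$ has $u(\omega)=z$.*

In (1), every $l_i$ belongs to $\mathtt{forced}_1$.

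## 5. Certificates

Let $X$ be a set of literals, which we think of as being made true. We call $X$ *scattered* if its members are at pairwise distance at least three.

**Definition 5.1** *A* certificate *for $(c,\Omega)$ at $\omega\in\Omega$, relative to $X$, is a nonempty set $S$ of track clauses such that every track $u$ occurring in $S$ satisfies one of the following:*

1. *$u$ is a port;*
2. *$\neg u(\omega)\in X$;*
3. *$\neg u$ occurs in $S$.*

*The* depth *of such a track is the least number of steps, using clauses of $S$, from it to a port, and is infinite if no port can be reached. Put*
$$N_j(S)=\{u(\omega)\mid u\text{ occurs in }S\text{ and has depth at least }j\}.$$
*Given $D$, the* cost *of $S$ is $|N_D(S)|$. A scheme is* cheap *if, for every $\omega\in\Omega$, either $c^\omega$ meets $X$ or there is a certificate at $\omega$ of cost at most $\gamma n$.*

Axioms are cheap, because their ports form a track clause of cost zero. Cost grows in a controlled way, and a contradiction is never cheap:

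**Lemma 5.2** *For fixed $D$, the following holds w.h.p. for every scattered $X$. If $(c,\Omega)$ follows from two cheap schemes, $\omega\in\Omega$ and $c^\omega\cap X=\emptyset$, then there is a certificate at $\omega$ of cost at most $3\gamma n$.*

**Lemma 5.3** *W.h.p., no scheme with an empty clause is cheap relative to any scattered $X$.*

Between these extremes we find the hidden literals:

**Proposition 5.4** *There are positive integers $D,M$ and reals $\beta,p>0$ such that the following holds w.h.p. Suppose that a scheme $(c,\Omega)$ has, at some $\omega$ and relative to some $X$ with $|X|\le pn$, a certificate of cost in $(\gamma n,3\gamma n]$. Then $|\mathtt{forced}_{M+1}(c,\Omega)|\ge\beta n$.*

The conclusion mentions neither $X$ nor $\omega$. We can therefore choose $X$ after looking at the forced sets.

## 6. Proof Complexity

**Theorem 6.1** *For every $k\ge3$ and $\Delta>0$ there is a $\kappa>0$ such that w.h.p. every scheme refutation of $F$ has at least $2^{\kappa n}$ lines.*

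**Proof.** Take $D,M,\beta,p$ from Proposition 5.4. Using Proposition 3.2(1), decrease $p$ so that $|B_2(X)|\le\beta n/4$ whenever $|X|\le pn$. Choose $\kappa>0$ with $2^\kappa(1-\beta/4)^p<1$, and suppose that a refutation has fewer than $2^{\kappa n}$ lines.

Call a line *wide* if its set $\mathtt{forced}_{M+1}$ has at least $\beta n$ members. We build $X$ greedily. While $|X|\le pn$, each wide line has at least $\beta n/2$ forced literals located outside $B_2(X)$. Some such literal is therefore forced in at least a $\beta/4$ fraction of the wide lines whose forced sets still miss $X$. Add it to $X$. After at most $\lfloor pn\rfloor$ additions, $X$ is scattered and meets the forced set of every wide line.

By Lemma 5.3, some line is not cheap. Let $(c,\Omega)$ be the first, and let $\omega$ witness the failure. The line is not an axiom, so Lemma 5.2 gives a certificate at $\omega$ with cost in $(\gamma n,3\gamma n]$. By Proposition 5.4 the line is wide. Hence some $(M+1)$-implied track $u$ has $u(\omega)\in X$.

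Since $c^\omega$ misses $X$, the track $u$ is not a port. The track clauses witnessing that $u$ is implied form a certificate at $\omega$: the track $\neg u$ meets condition 2 of Definition 5.1, and all others meet condition 1 or 3. This certificate has cost at most $k^{M+2}\le\gamma n$, contrary to the choice of $\omega$. □

**Corollary 6.2** *For fixed $k\ge3$ and $\Delta>2^k\ln2$, w.h.p. $F$ is unsatisfiable, and its shortest refutations in augmented resolution and in SRC-II have $2^{\Theta(n)}$ lines.*

**Proof.** The expected number of solutions is $2^n(1-2^{-k})^m=o(1)$. The lower bound follows from Proposition 2.4 and Theorem 6.1. Ordinary resolution gives the upper bound $2^{n+1}$. □

A run of the ZAP search procedure (Procedure 7.2 of ZAP2) that reports unsatisfiability produces an augmented resolution refutation. On these formulae it therefore needs exponentially many resolution steps, however the clauses are packaged and whatever branching heuristic or relevance bound is used.

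## 7. Conclusion

Groups compress a sparse random formula to a logarithmic number of lines, but its refutations remain exponentially long. The instances of a line can differ widely in their literals. Once the line has intermediate complexity, however, a bounded amount of unit propagation leads from every instance to one common set of linearly many literals.

Three extensions are not covered by our argument:

1. clause densities that grow with $n$;
2. Szeider's homomorphism rule, since we use the injectivity of each $\omega$;
3. dynamic rules, which discover new symmetries among derived clauses. Superpolynomial lower bounds for these remain open for all formulae (Szeider, 2005; Gaevoy, 2026).

## Appendix A. Proofs

Throughout, $n$ is sufficiently large.

**Proof of Proposition 2.4.** An augmented clause is a scheme. For a resolvent, take $f_1=f_2=1$ and let $\theta_i(g)$ be the element of $H_i$ supplied by Definition 2.1. For a change of base by $g$, use the same premise twice, with $f_i=g$ and $\theta_i(\omega)=g\omega$.

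For SRC-II, give the line $c$ the set $\Omega=\{\omega\mid\mathtt{supp}(c)^\omega\subseteq F\}$, which contains $1$. The set of a resolvent is the intersection of the sets of its premises, so we can take $f_i=1$ and $\theta_i(\omega)=\omega$. For an inference of $c^f$ from $c$, take $f_i=f$ and $\theta_i(\omega)=f\omega$. □

**Proof of Proposition 3.2.** Any $q$ specified edges of the incidence graph are all present with probability at most $(k/n)^q$.

(1) Let $q=\lceil\epsilon n/2k\rceil$. The probability that some set of at most $\eta n$ variables meets $q$ clauses is at most $2^{n+m}(k\eta)^q$. This tends to zero for small $\eta\le\epsilon/2$, proving the case $r=1$. Iteration gives the general case.

(2) At most $km/t$ variables occur more than $t$ times. A variable at distance greater than $r$ from all of them has $|B_r(x)|\le(kt)^r$. Take $t$ large and apply (1).

(3) The expected number of cycles of any fixed length is $O(1)$, and that of paths is $O(n)$. A variable that is not $r$-acyclic lies within bounded distance of a cycle of bounded length. Apply Markov's inequality and (1).

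(4) Put $q=\lfloor(1+\zeta)v\rfloor+1$. For $v\le n/(ek)$, the probability of a violation on $v$ vertices is at most
$$\binom{n+m}{v}\binom{v^2}{q}\Big(\frac kn\Big)^q\le\big(C(v/n)^\zeta\big)^v$$
for a constant $C$. For small $\delta$, the sum over $1\le v\le\delta n$ tends to zero.

(5) Take $\zeta=1/(10k)$ and $\gamma=\delta(\zeta)/6$. If $|E|\le v$, then (4) gives $k|E|\le(1+\zeta)(v+|E|)$, which implies the claim. If $|E|>v$, applying this to $v$ of the clauses gives a contradiction. □

**Proof of Proposition 3.3.** Put
$$b=b_{2r},\qquad s=\lceil2b/h\rceil,\qquad t=b_{2(s+2)r},\qquad R_0=(2t+s+1)r.$$
The constants below do not depend on $R$, which is chosen last and larger than every radius that we use. Suppose that the set $A$ of vertices with $d(a,a^\omega)>R_0$ is nonempty. We will obtain a contradiction from sparsity if $A$ is small, and from a counting argument if it is large.

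The graph $\Gamma$ has degree at most $b$, and by condition 2 each component has more than $\alpha n$ vertices. For each edge $aa'$, fix a *left path* from $a$ to $a'$ and a *right path* from $a^\omega$ to $a'^\omega$ in the incidence graph, each of length at most $r$. A clause *touches* a vertex if it lies on the left or right path of an edge at that vertex.

Each vertex is touched by at most $2br$ clauses. A clause on a left path at $a_0$ touches at most $2b$ vertices, since each such vertex $v$ has $v$ or $v^\omega$ in $B_{2r}(a_0)$.

**1. Probes.** Let $a\in A$. Some connected set of $t+1$ vertices contains $a$, and one of them, $a'$, has $d(a,a')>2(s+2)r$. Take a path of at most $t$ edges from $a$ to $a'$ in $\Gamma$. By acyclicity, the union of its left paths contains the shortest path $P$ from $a$ to $a'$. Its right paths form a walk $P'$ from $a^\omega$ to $a'^\omega$.

Choose a clause $e$ on $P$ at distance more than $(s+1)r$ from both ends. Let $x_e$ and $x_e'$ be its neighbors on $P$ toward $a$ and $a'$ respectively. These data form the *probe* at $a$.

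The clause $e$ lies on no right path at a vertex within $\Gamma$-distance $t+s$ of $a$, since otherwise $d(a,a^\omega)\le R_0$. So $e$ is not on $P'$. By its position on $P$, it follows also that $e$ touches no vertex within $\Gamma$-distance $s$ of $a$ or $a'$.

The *territory* of the probe consists of the vertices within $\Gamma$-distance $t+s$ of $a$, together with those within $\Gamma$-distance $s$ of a vertex touched by $e$. Territories have bounded size. Each vertex lies in boundedly many, because a clause is chosen by at most $b_{2tr}$ probes. We can therefore select at least $\sigma|A|$ probes with disjoint territories, for a constant $\sigma>0$.

Let $Y$ be the set of clauses chosen by the selected probes. For each selected probe, $P$ meets $Y$ only in $e$, the walk $P'$ avoids $Y$, and $Y$ touches no vertex within $\Gamma$-distance $s$ of $a$ or $a'$.

**2. Large components.** Obtain $\Gamma'$ from $\Gamma$ by deleting the vertices touched by $Y$. Suppose that a component $Q$ of $\Gamma'$ has $s\le|Q|\le\alpha n$. It has more than $h|Q|$ neighbors in $\Gamma$, all deleted. So more than $h|Q|/2b\ge|Q|/s$ clauses of $Y$ touch a neighbor of $Q$.

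For each of these clauses, $Q$ contains a connected set of $s$ vertices adjacent to a vertex touched by it. These sets lie in distinct territories and are disjoint, which is impossible. Hence the vertices $a$ and $a'$ of every selected probe lie in components of $\Gamma'$ with more than $\alpha n$ vertices. Call such components *large*.

**3. Few probes.** For each vertex $v\notin A$, fix a path of length at most $R_0$ from $v$ to $v^\omega$, called its *jump*. Let $A^+$ consist of $A$, the vertices $a'$ of the selected probes, and the vertices whose jumps meet $Y$. The last kind number at most $b_{R_0+tr}|Y|$.

Let $J$ be the union of:

- the walks $P$ and $P'$ of the selected probes;
- the left and right paths of all edges meeting $A^+$;
- the jumps of the neighbors of $A^+$ that lie outside $A^+$.

For a constant $C$, both $A^+$ and $J$ have at most $C|Y|$ vertices. Choose $\alpha'>0$ with $C\alpha'\le\min(\alpha,\delta(1/(3C)))$, and suppose that $|Y|\le\alpha'n$.

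Consider a selected probe. The large component containing $a$ is not contained in $A^+$. Follow a path in it from $a$ to the first vertex $v\notin A^+$. The left paths, the jump of $v$ and the right paths connect $a$ to $a^\omega$ in $J-Y$. Likewise $a'$ is connected to $a'^\omega$. Using $P'$ and the two halves of $P$, we see that $x_e$ and $x'_e$ are connected in $J-Y$.

Thus deleting all the edges $ex'_e$ disconnects no component of $J$. Some component contains $y\ge1$ clauses of $Y$ and has $q\le Cy$ vertices, and it has at least $q-1+y$ edges. If $y=1$, there is a cycle within distance $C+tr$ of a vertex of $\Gamma$, contrary to $R$-acyclicity. If $y\ge2$, the component has at least $(1+1/(2C))q$ edges, contrary to Proposition 3.2(4).

**4. Many probes.** It remains to show that w.h.p. no $\Gamma$ and $\omega$ lead to $y=|Y|>\alpha'n$. Note that $y\le n$. Fix the positions of the clauses of $Y$ in the list of $m$ clauses, and expose the other clauses, which form a formula $F^-$. By Proposition 3.2(3), we need only consider outcomes in which $\sum_x|B_{tr}(x)|\le n\log n$ in $F^-$.

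Call a partial map on the variables *short* if it moves each point by at most $tr$ in $F^-$. By the inequality of arithmetic and geometric means, there are at most $(1+\log n)^n=n^{o(n)}$ short maps.

Take rooted spanning trees of the large components. The following five maps are short:

- the parent map of this forest;
- the parent map of its image under $\omega$;
- the maps $a^\omega\mapsto a'^\omega$, $\ a\mapsto x_e$ and $a'\mapsto x_e'$ on the selected probes.

On the large components, $\omega$ is an isomorphism between the two forests. They have at most $1/\alpha$ trees and degree at most $b$, so there are at most $\lfloor1/\alpha\rfloor!\,b^n$ isomorphisms. The five maps and the isomorphism determine the $y$ pairs $\{x_e,x'_e\}$. Given $F^-$, there are therefore only $n^{o(n)}$ candidates for this family of pairs.

For a fixed candidate, the probability that the $y$ unexposed clauses contain the $y$ pairs in some order is at most $y!\,(k/n)^{2y}\le(k^2/n)^y$. The total probability is at most $2^m n^{o(n)}(k^2/n)^{\alpha'n}=o(1)$. □

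**Lemma A.1** *In a finite rooted forest with at most $t$ leaves, at most $2^{1-j}t$ nodes are at the top of a complete binary subtree of height $j\ge1$.*

**Proof.** At most $t$ nodes have two or more children, which is the case $j=1$. Each node counted for $j+1$ has two children counted for $j$, and distinct nodes have distinct children. □

**Proof of Proposition 4.3.** Replacing $(c,\Omega)$ with $(c^\omega,\omega^{-1}\Omega)$, we may assume that the given permutation is $1$. We locate each track at its value under $1$.

Using Proposition 3.2, choose constants in the following order:

- $D\ge12$, so that $|B_{11}(W)|\le\epsilon n/2$ whenever $|W|\le2^{14-D}n$;
- given $H$, a number $\eta$ so that $|B_H(A)|\le\epsilon n/2$ whenever $|A|\le4\eta n$;
- integers $b_j\ge b(j,2^{-j}\eta)$, and then $\zeta=\eta/(4b_H)$ and $\alpha=\delta(\zeta)/(2b_H)$;
- $R$ from Proposition 3.3 with $r=2H$ and $h=\eta$, and then $R^*=\max(R+2H,\lceil1/\zeta\rceil)$.

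Let the vertices of $\Gamma$ be the $R^*$-acyclic variables $x$ with $|B_j(x)|\le b_j$ for $1\le j\le R^*$. This omits at most $2\eta n$ variables. Join distinct $x$ and $y$ if $d(x^\omega,y^\omega)\le2H$ for every $\omega\in\Omega$.

As long as some nonempty set $Q$ of at most $\alpha n$ remaining vertices has at most $\eta|Q|$ remaining neighbors outside it, remove $Q$ as a *cluster* and discard those neighbors. At most $\eta n$ vertices are discarded. Proposition 3.3 applies to the graph $\Gamma^*$ that remains, so every $\omega\in\Omega$ moves each vertex of $\Gamma^*$ by at most $R$.

For a cluster $Q$, let $T_Q$ be the union of the copies at $1$ of all $(D,H)$-trees whose leaves all lie in $Q$. This subgraph of the incidence graph lies within distance $H$ of $Q$, so it has at most $2b_H|Q|\le\delta(\zeta)n$ vertices. A component with $v$ vertices becomes a tree after the deletion of at most $\zeta v+1$ edges. By acyclicity, no deletion is needed unless $v\ge1/\zeta$. Hence all the $T_Q$ become forests after at most $4\zeta b_Hn=\eta n$ deletions in total.

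Call a variable *bad* if it was omitted, was discarded, or is an end of a deleted edge. At most $\epsilon n/2$ variables are within distance $H$ of a bad one. Consider a $(D,H)$-tree whose root $u$ is nonconstant and is located elsewhere. Its leaves are pairwise equal or adjacent in $\Gamma$, and none was discarded. So either they all lie in one cluster, or one of them lies in $\Gamma^*$.

**1. All leaves lie in a cluster $Q$.** Root each tree of the forest obtained from $T_Q$ at a variable. At least one child $w$ of $u$ is located below the clause $e_u(1)$. Since steps do not backtrack, the whole subtree at $w$ runs downward.

The union of all such downward subtrees, viewed on the variables, is a rooted forest with leaves in $Q$. By Lemma A.1, the nodes $w$ occupy at most $2^{2-D}|Q|$ variables. Over all clusters, they occupy at most $2^{2-D}n$.

**2. Some leaf lies in $\Gamma^*$.** The copies of our tree at all $\omega\in\Omega$ then lie within distance $R+2H$ of that leaf, and so inside a subtree $T$ of the incidence graph. Put
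$$\mathtt{disp}(\nu,\omega)=d(\nu(1),\nu(\omega)),\qquad\mathtt{disp}(\nu)=\max_{\omega\in\Omega}\mathtt{disp}(\nu,\omega).$$
Both quantities change by at most two in a step.

Say that $\omega$ *splits* at $\nu$ if $\mathtt{disp}(\cdot,\omega)$ increases by two from $\nu$ to some child. Equivalently, the walk from $e_\nu(1)$ to $\nu(1)$, along $T$ to $\nu(\omega)$, and on to $e_\nu(\omega)$ does not backtrack. This walk can be extended at both ends down any branch. Therefore:

$$\text{if $\omega$ splits at $\nu$, then $\mathtt{disp}(\cdot,\omega)$ increases by two at every step below $\nu$.}\tag{2}$$

Since $u$ is nonconstant, we can choose $\omega$ maximizing $\mathtt{disp}(u,\omega)$ with $u(\omega)\ne u(1)$. We claim that $\omega$ splits at a node $\mu$ of level two.

For a node $\nu$ with parent $\pi$, let $A_\nu$ be the component of $T-e_\pi(1)$ containing $\nu(1)$. Let $A'_\nu$ be the component of $T-e_\pi(\omega)$ containing $\nu(\omega)$. Some child $\nu$ of $u$ has $\nu(1)\notin A'_\nu$:

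- If $e_u(1)\ne e_u(\omega)$, choose a child with $e_u(1)\notin A'_\nu$. This is possible because the sets $A'_\nu$ of the children are disjoint.
- If $e_u(1)=e_u(\omega)$, choose the child with $\nu(1)=\neg u(\omega)$. Then $\nu(1)$ and $\nu(\omega)$ are different literals of that clause.

It follows that $e_\nu(1)\notin A'_\nu$. The connected set $A'_\nu$ therefore meets only one component of $T-e_\nu(1)$, and some child $\mu$ of $\nu$ has $A_\mu\cap A'_\nu=\emptyset$. Since $A'_\mu\subseteq A'_\nu$, the sets $A_\mu$ and $A'_\mu$ are disjoint. The path from $\mu(1)$ to $\mu(\omega)$ thus begins through $e_\nu(1)$ and ends through $e_\nu(\omega)$, so $\omega$ splits at $\mu$.

The nonnegative integer $\mathtt{disp}(\cdot)-\mathtt{disp}(\cdot,\omega)$ is at most eight at $\mu$. By (2), it never increases below $\mu$. So it is unchanged in one of the next nine steps of any branch, and in that step $\mathtt{disp}(\cdot)$ increases by two. Let $\lambda$ be the lower end of that step; its level is at most eleven.

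Every maximizer of $\mathtt{disp}(\lambda,\cdot)$ splits at the parent of $\lambda$. By (2), all descendants of $\lambda$ have exactly the same maximizers as $\lambda$.

Now fix an order on $\Omega$. Give each track $\tau$ the *signature* $(\omega_\tau,x,y)$, where $\omega_\tau$ is its first maximizer and $x,y$ are the variables of $\tau(1)$ and $\tau(\omega_\tau)$. Make all triples $(\omega,x,y)$ into a rooted forest as follows. If there is a unique shortest path from $x$ to $y$ and it has length at least two, the parent is obtained by moving each end one variable inward.

On the subtree at $\lambda$, signatures preserve the parent relation and distinguish siblings. The union of these images, over all trees in the present case, is a rooted forest whose leaves are signatures of ports. There are at most $2n$ ports, and the subtree at $\lambda$ is full to height $D-11$. By Lemma A.1, the nodes $\lambda$ have at most $2^{13-D}n$ signatures, and so occupy at most that many variables.

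Combining the two cases, $u$ lies within distance eleven of a set of at most $2^{14-D}n$ variables. This accounts for at most $\epsilon n/2$ further variables. □

**Proof of Lemma 5.2.** Composition with $\theta_i$ takes tracks and track clauses of the $i$th premise to those of $(c,\Omega)$. It preserves steps, and values at $\theta_i(\omega)$ become values at $\omega$. Write $\hat x$ for the track $\omega'\mapsto x^{\omega'}$. Each port of the first premise becomes a port or $\hat x$, and each port of the second becomes a port or $\neg\hat x$.

Since $X$ is scattered, we may assume by symmetry that $x^\omega\notin X$. The instance of the first premise at $\theta_1(\omega)$ then misses $X$, so it has a certificate $S_1$ of cost at most $\gamma n$. If $\neg x^\omega\in X$, or if $\hat x$ does not occur in the image of $S_1$, that image is a certificate at $\omega$.

Otherwise the second premise likewise has a certificate $S_2$ at $\theta_2(\omega)$. If $\neg\hat x$ does not occur in its image, that image is a certificate. If it does, the union of the two images is a certificate.

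In each case, a track of depth less than $D$ in $S_i$ still has depth less than $D$, unless its value is located in $B_D(x^\omega)$. The cost is thus at most $2\gamma n+2|B_D(x^\omega)|$, which is at most $3\gamma n$ by Proposition 3.2(1). □

**Proof of Lemma 5.3.** Suppose that $S$ is a certificate at $\omega$ of cost at most $\gamma n$, and let $E=\{e(\omega)\mid e\in S\}$. There are no ports, so all depths are infinite and $E$ involves $v\le\gamma n$ variables. Each of these variables that does not belong to $X$ occurs with both signs, and hence in two clauses.

Let $a$ be the number of variables occurring in only one clause of $E$. By Proposition 3.2(5),
$$a\ge2v-k|E|\ge(k-2.2)|E|\ge0.8|E|.$$
These variables belong to $X$. Since $X$ is scattered, they lie in $a$ clauses with disjoint sets of variables, each having $k-1$ variables outside $X$. Those variables must recur in the other $|E|-a$ clauses. So $(k-1)a\le k(|E|-a)$, giving $a\le0.6|E|$. As $E$ is nonempty, this is a contradiction. □

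**Lemma A.2** *Assume Proposition 3.2(5). If $S$ is a certificate of cost at most $3\gamma n$, then for all $i\ge0$,*
$$|N_{D+i}(S)|\le(8/9)^i\,3\gamma n+9|X|.$$

**Proof.** Fix $j\ge D$. Call $z\in N_{j+1}$ *served* if $\neg z\notin X$, and let $U$ be the set of literals of $N_j$ that are not served. By Definition 5.1, for each served $z$ we can fix a clause $e_z\in F$ that contains $\neg z$ and has its other literals in $N_j$.

Let $E$ be the set of these clauses. Let $E_1$ consist of those chosen once and $E_2$ of those chosen more than once. All literals of a clause in $E_2$ are in $N_j$.

Every variable of $E$ has a literal in $N_j$, so $E$ involves at most $3\gamma n$ variables. A variable of $E$ with no literal in $U$ has a served literal $z$. If $e_z\in E_2$, then $\neg z\in N_j$ is served as well, by a different clause. So the variable is either the one served by a clause of $E_1$, or lies in two clauses of $E_2$. Hence
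$$(k-1.1)|E|\le|U|+|E_1|+\tfrac k2|E_2|\le|U|+\tfrac k2|E|.$$
For $k\ge3$ this gives $|U|\ge k|E|/8$. At most $k|E|\le8|U|$ literals are served, so $|N_{j+1}|\le\frac89|N_j|+|X|$. Now iterate. □

**Proof of Proposition 5.4.** Let $S$ be the certificate. For each port, choose a vertex of the incidence graph that minimizes the greatest distance to the values of the port, and call it the *hub* of the port. Call a variable *heavy* if it, or a clause containing it, is the hub of at least $M$ ports. There are at most $2kn/M$ heavy variables.

Put $\epsilon=\gamma/16$ and take $D$ from Proposition 4.3. Then choose $L\ge D$, $M$ and $L'\ge D$ sufficiently large, in this order, and finally $p$ sufficiently small. By Propositions 3.2 and 4.3 and Lemma A.2, we can ensure that each of the following sets has at most $\epsilon n$ variables:

1. the variables of values $u(\omega)$ of nonconstant roots of $(D,D+L)$-trees;
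2. $B_D(N_L)$;
3. the variables within distance $L$ of a heavy variable;
4. $B_{L+M}(N_{L'})$;
5. $B_{L+M}(X)$;
6. the variables that are not $(L+M+L')$-acyclic.

The set $N_D$ involves more than $8\epsilon n$ variables, so more than $2\epsilon n$ of them avoid all six sets. We will show that each of these is within distance $L$ of $Z=\mathtt{forced}_{M+1}(c,\Omega)$. Proposition 3.2(1) then gives the result with $\beta=\eta(L,\epsilon)$.

Let $u$ be a track of depth at least $D$ whose value at $\omega$ lies on such a variable. Using clauses of $S$, we can grow a full tree from $u$ to level $D$. No port appears earlier, and (5) rules out condition 2 of Definition 5.1. By (2), each node at level $D$ has depth less than $L$, so we can continue from it to a port. Thus $u$ is the root of a $(D,D+L)$-tree, and by (1) it is constant.

By (2) again, fewer than $L$ steps in $S$ lead from $u$ to a port. If all the tracks on the way are constant, the value of that port is in $Z$ and we are done. Otherwise let $w$ be the track just before the first nonconstant one, and let $e\in S$ be the clause giving that step. The track $\neg w\in e$ is constant.

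*We claim that every nonconstant $v\in e$ is $M$-implied.* Suppose not, and put $v_0=v$. If $j<M$ and $v_j$ is not $(M-j)$-implied, it is not a port. By (5), some clause of $S$ contains $\neg v_j$. One of its other members, $v_{j+1}$, is not $(M-j-1)$-implied. Let $v'_{j+1}$ be a third member.

By (4), fewer than $L'$ steps lead from each $v'_j$ to a port $a_j$. The resulting walks from $w$ through $v$ to $a_1,\ldots,a_M$ branch apart from one another. By (6), these $M$ ports are distinct.

Also by (6), all values of $a_j$ are at the same distance from the variable of $w$. There are two possibilities.

- If $e(\omega')\ne e(\omega)$ for some $\omega'$, then the variable of $w$ is the midpoint of the unique shortest path from $a_j(\omega)$ to $a_j(\omega')$. Every other vertex is farther from one of these two values, so this variable is the hub of $a_j$.
- Otherwise $e(\omega')$ is one fixed clause, and all values of $a_j$ are equidistant from it. Choose $\omega'$ with $v(\omega')\ne v(\omega)$. The same midpoint argument shows that this clause is the hub of $a_j$.

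In either case all $M$ ports have the same hub, and the variable of $w$ is heavy. This contradicts (3) and proves the claim.

If $\neg w$ is the only constant track in $e$, then $w$ is $(M+1)$-implied and its value is in $Z$. If $e$ has a second constant track, then $e(\omega')$ is the same clause for all $\omega'$, since by (6) only one clause contains both constant values. The nonconstant tracks of $e$ then have the same nonempty set of values at every $\omega'$, and by the claim these values are in $Z$. Either way, $Z$ has a literal within distance $L$ of $u(\omega)$. □
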